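\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofidea}{\begin{proof}[Proof Idea]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\net}{\mathrm{net}_\theta}
\newcommand{\fsat}{f_{\mathrm{Sat}}}
\DeclareMathOperator{\conv}{conv}

\title{An Averaging Proof of Termination for\\ Counterexample-Guided Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterexample-guided repair corrects a model by repeatedly removing its worst
violation of a specification. Boetius, Leue and Sutter state that this process
reaches an optimal repair in finitely many steps when the constraint is linear
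in the input and the input set is a polytope. We prove their theorem by
evaluating one weighted average under two models. The proof uses neither linear
programming nor the theory of vertices and faces. It also covers ties among the
worst violations, which the original proof leaves out. For the convex hull of
$k$ points, it yields a bound of $2^k$ repair steps, and we show that this bound
is attained.
\end{abstract}

\section{Introduction}
A machine learning model that fails verification has to be corrected before it
can be trusted with a safety-critical task. \emph{Counterexample-guided repair}
does this in a loop: a verifier supplies an input on which the model is unsafe,
and an optimiser refits the model so that it is safe on all inputs supplied so
far. Since there are infinitely many inputs, this loop need not end.

\citet{BLS} analyse the loop as a robust optimisation method. Their main positive
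result, Theorem~4.3, guarantees termination and optimality for constraints that
are linear in the input, over a polytope. Their proof treats verification as a
linear program, infers that each counterexample is a vertex, and counts vertices.
However, a linear program can have minimisers that are not vertices, and both
their algorithm and their theorem allow the verifier to return any minimiser.
The theorem as stated therefore needs a further argument. The known way to
handle such ties is to count faces instead.

In this paper, we avoid locating the counterexamples within the polytope at all.
We fix finitely many points whose convex hull is the input set, and record at
which of them the current model is unsafe. A worst counterexample is an average
of such unsafe points. Every later model is safe at this average, and hence at
one of these points. So the record never repeats. Our contributions are:
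\begin{enumerate}
  \item We prove Theorem~4.3 of \citet{BLS} for every choice of minimisers,
    directly from the definition of a convex hull.
  \item We show that the resulting bound on the number of repair steps is exact.
  \item We shorten the proof of their companion result on element-wise monotone
    constraints, and show that its tie-breaking assumption cannot be dropped.
\end{enumerate}

\section{Related Work}
Our proof belongs to a family of arguments that attach one of finitely many
labels to each iteration and show that no label recurs. This section reviews the
algorithms and the labels closest to ours.

\medskip\noindent\textbf{Neural Network Repair}\quad
\citet{GKAK} use verification to compute repairs of neural networks. We take the
formulation of the algorithm and both termination statements from \citet{BLS}.
The relaxation argument for optimality and the coordinate-wise argument for
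monotone constraints are also theirs. \citet{Kresse} prove termination of a
different repair procedure, for controllers with finitely many input cells and
actions.

\medskip\noindent\textbf{Cutting-Set Methods}\quad
In semi-infinite and robust optimisation, the same loop is studied by \citet{BF}
and \citet{MB}. For polyhedral sets, finiteness is usually obtained by counting
vertices \citep{Benders,ZZ,GdH}. This presupposes a solver that returns vertices.
Under that additional assumption the count is immediate, and we do not claim to
shorten it.

\medskip\noindent\textbf{Faces and Active Sets}\quad
Counting optimal faces removes this assumption. A recent instance is the analysis
of Benders cuts in Appendix~A.2 of \citet{GPU}. Counting working sets in
active-set methods is similar \citep[Section~16.5]{NW}. We use the familiar fact
that an average equals a lower bound on its terms only if every term does. The
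same fact underlies the description of the faces of a convex hull
\citep[Section~18]{Rock}. Our simplification consists in applying it directly to
the counterexample and labelling a step by the signs of the constraint at fixed
points, so that faces never enter.

\section{Preliminaries and Problem Statement}
This section fixes the notation and extracts the three facts about the algorithm
that our proofs use.

\subsection{The Repair Problem}
Let $\net$ be a model with parameters $\theta\in\R^p$, let $\X\subseteq\R^n$ be a
non-empty input set, and let $\fsat$ be a real-valued function that is
non-negative exactly on the safe outputs. Write $g(\theta,x)=\fsat(\net(x))$.
For an arbitrary objective $J:\R^p\to\R$, the \emph{repair problem} is
\[
  R:\qquad \text{minimise } J(\theta)\quad\text{subject to}\quad
  g(\theta,x)\ge 0\quad\forall x\in\X .
\]
A \emph{polytope} is the convex hull $\conv(U)$ of a finite set $U$. As in
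\citet{BLS}, polytopes are bounded. Readers who prefer to define polytopes by
inequalities will find a direct treatment in Remark~\ref{rem:ineq}.

\subsection{Counterexample-Guided Repair}
Given $x^{(1)},\dots,x^{(N)}\in\X$, the \emph{counterexample-removal problem}
$CR_N$ is $R$ with the constraint imposed at these $N$ points only. In
particular, $CR_0$ is unconstrained. Algorithm~\ref{alg} is the algorithm of
\citet{BLS}. Its $N$-th iteration is \emph{repair step} $N$, and we abbreviate
the function minimised by the verifier in that step as
\[
  h_N(x)=g\bigl(\theta^{(N-1)},x\bigr).
\]

\begin{algorithm}[ht]
\caption{Counterexample-Guided Repair}\label{alg}
\begin{algorithmic}
\FOR{$N=1,2,\dots$}
  \STATE $\theta^{(N-1)}\leftarrow$ any local minimiser of $CR_{N-1}$
  \STATE $x^{(N)}\leftarrow$ any global minimiser of $h_N$ over $\X$
  \STATE \textbf{if} $h_N(x^{(N)})\ge0$ \textbf{then return} $\theta^{(N-1)}$
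\ENDFOR
\end{algorithmic}
\end{algorithm}

Like the original statements, ours presuppose that the minimisers requested by
the algorithm exist. Otherwise the algorithm is undefined, although our bounds
still apply to the steps it completes. For any two repair steps $i<N$,
\begin{align}
  h_i(x^{(i)}) &\le h_i(x)\quad\forall x\in\X,
    &&\text{as $x^{(i)}$ is a global minimiser,}\label{eq:min}\\
  h_i(x^{(i)}) &<0,
    &&\text{as the algorithm did not return in step $i$,}\label{eq:neg}\\
  h_N(x^{(i)}) &\ge0,
    &&\text{as $\theta^{(N-1)}$ is feasible for $CR_{N-1}$.}\label{eq:fixed}
\end{align}

\section{Termination Results for Algorithm~\ref{alg}}
We first settle optimality, then give the two termination theorems, and finally
examine what ties can do. Appendix~\ref{app} contains the complete proofs.

\subsection{Optimality of the Returned Parameters}
Optimality needs no assumption on $g$ or $\X$.

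\begin{proposition}[Optimality]\label{prop:opt}
If Algorithm~\ref{alg} returns in step $N$, then $\theta^{(N-1)}$ is a local
minimiser of $R$. It is a global minimiser of $R$ if it is a global minimiser of
$CR_{N-1}$.
\end{proposition}

\subsection{Linear Constraints}
The following is Theorem~4.3 of \citet{BLS}, with an explicit bound. We allow a
constant term in the linear constraint and place no condition on how $g$ depends
on $\theta$.

\begin{theorem}[Linear Constraints]\label{thm:lin}
Suppose that $g(\theta,\cdot)$ is affine for every $\theta$ and that
$\X=\conv(U)$ with $|U|=k$. Then every execution of Algorithm~\ref{alg} returns a
minimiser of $R$, in the sense of Proposition~\ref{prop:opt}, within $2^k$ repair
steps.
\end{theorem}
\begin{proofidea}
Let $B_N=\{u\in U: h_N(u)<0\}$. The counterexample $x^{(i)}$ is an average of
points of $B_i$, and each later model is safe at one of these points. Hence the
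sets $B_N$ are distinct. See Appendix~\ref{app:lin}.
\end{proofidea}

Table~\ref{tab} compares this argument with the earlier ones. Ours uses the
optimality of the verifier only to place $x^{(i)}$ in $\conv(B_i)$. The same bound
therefore holds for any verifier that returns a point of $\conv(B_N)$ whenever
$B_N\neq\emptyset$, whether or not that point is a worst violation.

\begin{table}[ht]
\centering
\caption{Termination Arguments for Linear Constraints}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{3.3cm}p{6.2cm}p{4.3cm}}
\textbf{Label of a Step} & \textbf{Geometry Used} & \textbf{Verifier May Return}\\
\midrule
Returned vertex & A linear program has an optimal vertex; there are finitely many
  vertices & A violated vertex\\
Optimal face & The minimisers form a face; there are finitely many faces
  & Any minimiser\\
$B_N$ (this paper) & Definition of the convex hull
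  & Any minimiser, or any other point of $\conv(B_N)$\\
\end{tabular}
\end{table}

\subsection{Element-Wise Monotone Constraints}
A function on a hyper-rectangle is \emph{element-wise monotone} if it is monotone
on every axis-parallel segment. The direction may depend on the segment. The next
result is Theorem~4.4 of \citet{BLS} without its continuity hypothesis.

\begin{theorem}[Element-Wise Monotone Constraints]\label{thm:mon}
Suppose that $\X=\prod_{j=1}^n[a_j,b_j]$ and that $g(\theta,\cdot)$ is
element-wise monotone for every $\theta$. Suppose that the verifier returns a
corner of $\X$ whenever some corner is a global minimiser. Then
Algorithm~\ref{alg} returns a minimiser of $R$ within $2^n+1$ repair steps.
\end{theorem}
\begin{proofidea}
We move to a corner one coordinate at a time, as \citet{BLS} do. Starting from an
arbitrary point instead of a minimiser makes their compactness step unnecessary.
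See Appendix~\ref{app:mon}.
\end{proofidea}

\subsection{Ties Among Counterexamples}
If all counterexamples were vertices, then $k+1$ repair steps would suffice in
Theorem~\ref{thm:lin}. Ties can make an execution exponentially longer, so
counting vertices does not prove that theorem.

\begin{proposition}[Exactness of the Bound]\label{prop:sharp}
For every $k\ge1$, some instance of Theorem~\ref{thm:lin} with $|U|=k$ has an
execution with exactly $2^k$ repair steps.
\end{proposition}
\begin{proofidea}
On a simplex, the sets $B_N$ can run through all subsets of $U$, from the largest
to the smallest. See Appendix~\ref{app:sharp}.
\end{proofidea}

For element-wise monotone constraints, ties can prevent termination altogether.
Write $[t]^+=\max(0,t)$.

\begin{proposition}[Non-Termination for a ReLU Neuron]\label{prop:relu}
Let $\net(x)=[\theta_1x+\theta_2]^+$, $\fsat(y)=y-1$, $\X=[0,1]$ and
$J(\theta)=[\theta_2]^+$. Then $R$ has a global minimiser, but
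Algorithm~\ref{alg} has an infinite execution.
\end{proposition}
\begin{proofidea}
The verifier returns the kink of the neuron, and the optimiser responds by
doubling the slope. See Appendix~\ref{app:relu}.
\end{proofidea}

Thus the preference for corners cannot be removed from Theorem~\ref{thm:mon},
even for continuous $g$.

\section{Conclusion}
For linear constraints over the convex hull of a finite set,
counterexample-guided repair terminates because no two of its models are unsafe
on the same subset of that set. One convex combination establishes this for all
ways of breaking ties, and gives the exact worst-case number of steps in terms of
the size of the set.

\medskip\noindent\textbf{Future Work}\quad
Propositions~\ref{prop:sharp} and~\ref{prop:relu} exploit ties in
counterexample-removal as well as in verification. We have not determined how
long executions can be when $J$ is strictly convex.

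\appendix
\section{Proofs}\label{app}
None of the proofs below relies on an external result.

\subsection{Proposition~\ref{prop:opt}}
\begin{proof}
On return, $\min_{\X}h_N\ge0$, so $\theta^{(N-1)}$ is feasible for $R$. It
minimises $J$, locally or globally, over the feasible set of $CR_{N-1}$. It
therefore does so over the feasible set of $R$, which is a subset containing it.
\end{proof}

\subsection{Theorem~\ref{thm:lin}}\label{app:lin}
\begin{proof}
Let $B_N=\{u\in U:h_N(u)<0\}$. Given repair steps $i<N$, write
$x^{(i)}=\sum_j\lambda_ju_j$ with $u_j\in U$, $\lambda_j>0$ and
$\sum_j\lambda_j=1$. Since $h_i$ and $h_N$ are affine, \eqref{eq:neg}
and~\eqref{eq:fixed} read
\[
  \sum_j\lambda_j\,h_i(u_j)=h_i(x^{(i)})<0,
  \qquad
  \sum_j\lambda_j\,h_N(u_j)=h_N(x^{(i)})\ge0 .
\]
By~\eqref{eq:min}, no $h_i(u_j)$ is below the first average, so all equal it, and
every $u_j$ lies in $B_i$. By the second average, some $u_j$ lies outside $B_N$.
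Hence $B_i\ne B_N$. As $U$ has $2^k$ subsets, there are at most $2^k$ repair
steps, and Proposition~\ref{prop:opt} applies.
\end{proof}

\begin{remark}\label{rem:ineq}
If $\X$ is defined by $m$ non-strict linear inequalities, one can argue without
converting it to a convex hull. Suppose that $i<N$, that $h_N(x^{(N)})<0$, and
that the same inequalities are tight at $x^{(i)}$ and $x^{(N)}$. For small
$\varepsilon>0$, the point $z=x^{(N)}+\varepsilon(x^{(N)}-x^{(i)})$ lies in $\X$,
because tight inequalities stay tight and the others stay strict.
By~\eqref{eq:fixed}, $h_N(z)<h_N(x^{(N)})$, contradicting the choice of
$x^{(N)}$. So there are at most $2^m+1$ repair steps. This is the usual face
count in elementary form, and it does not need $\X$ to be bounded.
\end{remark}

\subsection{Theorem~\ref{thm:mon}}\label{app:mon}
\begin{proof}
For any $x\in\X$, monotonicity lets us replace $x_j$ by one of $a_j$, $b_j$
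without increasing $h_N$. Doing so for $j=1,\dots,n$ leads to a corner. Thus the
best of the finitely many corners is a global minimiser, and so $x^{(N)}$ is a
corner. If step $N$ is not the last, then $h_N(x^{(N)})<0\le h_N(x^{(i)})$ for
all $i<N$ by~\eqref{eq:fixed}, so this corner is new. There are at most $2^n$
such steps, and Proposition~\ref{prop:opt} applies.
\end{proof}

\subsection{Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Let $U=\{e_1,\dots,e_k\}$ be the standard basis of $\R^k$, and take
$\net(x)=\theta^{\mathsf T}x$, $\fsat(y)=y$ and $J\equiv0$. List the subsets of
$\{1,\dots,k\}$ as $S_1,\dots,S_{2^k}$ in order of non-increasing size. Define
\[
  \theta^{(N-1)}_j=\begin{cases}-1,& j\in S_N,\\ k,& j\notin S_N\end{cases}
  \quad(N\le 2^k),
  \qquad
  x^{(N)}=\frac1{|S_N|}\sum_{j\in S_N}e_j\quad(N<2^k).
\]
For $i<N$, the set $S_i$ has an element outside $S_N$, so
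$|S_i|\,h_N(x^{(i)})\ge k-(k-1)>0$. Hence $\theta^{(N-1)}$ is feasible for
$CR_{N-1}$, and it is a global minimiser because $J$ is constant. For $N<2^k$,
the minimum of $h_N$ over $\X$ is $-1$ and is attained at $x^{(N)}$, so the
execution continues. For $N=2^k$, we have $S_N=\emptyset$ and $h_N\equiv k$ on
$\X$, so the algorithm returns.
\end{proof}

\subsection{Proposition~\ref{prop:relu}}\label{app:relu}
\begin{proof}
The constraint at $x=0$ forces $J\ge1$, so the feasible point $\theta=(0,1)$ is a
global minimiser of $R$. For $N\ge1$, take $\theta^{(N-1)}=(2^N,-1)$ and
$x^{(N)}=2^{-N}$, so that $h_N(x)=[2^Nx-1]^+-1$. For $i<N$, we have
$h_N(x^{(i)})=2^{N-i}-2\ge0$. Since also $J(\theta^{(N-1)})=0$, the point
$\theta^{(N-1)}$ is a global minimiser of $CR_{N-1}$. Finally,
$h_N(x^{(N)})=-1=\min_{\X}h_N$. Every choice is therefore admissible, and the
algorithm never returns.
\end{proof}

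\end{document}
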